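# Offloading Algorithms for Optimal Inference Accuracy in Randomized Linear Time Under a Slightly Relaxed Time Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Edge Device (ED) holding $m$ Machine Learning (ML) models can run each of $n$ inference jobs itself or send it to an Edge Server (ES). Fresa and Champati studied how to maximize total accuracy subject to a makespan constraint $T$. Their $O(n^3(m+1)^3)$-time algorithm guarantees makespan $2T$ and a constant accuracy loss. We propose a randomized algorithm, Accuracy Maximization using LP-Relaxations and Lattice Search (AMLS). For every feasible instance and $\varepsilon\in(0,1]$, with probability at least $1/2$, it attains at least the optimal accuracy with makespan at most $T+\varepsilon p_{\max}$, where $p_{\max}\le T$ is the longest usable processing time. It uses $O(nm\,\varepsilon^{-C})$ arithmetic operations, for a large absolute constant $C$. The known dynamic program needs $O(n^5m/\varepsilon^2)$ operations for this guarantee. A variant with polylogarithmic overhead finishes all jobs but one by $T$ and loses at most $\varepsilon$ in total accuracy. For arbitrary rational accuracies, no fully polynomial scheme removes that loss unless NP = RP.

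## I. Introduction

Small ML models on an ED answer quickly but make more mistakes than a large model on an ES. Offloading improves accuracy and takes additional time. Fresa and Champati [1] captured this trade-off in the following problem: *assign each of $n$ jobs to one of $m$ local models or to the ES, so that both machines finish by time $T$ and the total accuracy is as large as possible.*

Let $A^*$ be the optimal total accuracy, and let $\Delta$ be the accuracy difference between the best and worst models. The algorithm AMR$^2$ of [1] rounds a Linear Programming (LP) relaxation. It obtains accuracy at least $A^*-2\Delta$ and makespan at most $2T$.

LP rounding can overrun the deadline by a whole job. Reducing the overrun to a small fraction of a job is difficult in linear time for two reasons. First, the errors made by rounding processing times accumulate over all jobs, so a dynamic program needs a table that grows with $n$. Second, repairing a few jobs of an LP solution need not suffice. If the processing times are nearly equal, reaching $A^*$ may take very many exchanges, each with a tiny effect.

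We show that whenever a small repair fails, a good schedule has an approximate lattice structure. We guess this structure one direction at a time and add it to the LP.

Our contributions, all for feasible instances, are as follows.

- AMLS achieves accuracy at least $A^*$ and makespan at most $T+\varepsilon p_{\max}$ in $O(nm\,\varepsilon^{-C})$ operations (Theorem 2). For fixed $\varepsilon$, this is linear in the number of input entries.
- The method applies to multiple-choice problems with any fixed number of resources (Theorem 1). This covers a fixed number of servers and job-dependent accuracies.
- In $O(nm\,\varepsilon^{-C}\log^3 n)$ operations, a variant keeps either chosen machine within $T$ and has at most one late job, with accuracy loss at most $\varepsilon\Delta$ (Theorem 3).
- We give hardness results for two natural strengthenings of these guarantees (Theorem 4).

Both algorithms succeed with probability at least $1/2$, which repetition amplifies. We have not optimized $C$, and dynamic programming remains faster when $\varepsilon$ is very small.

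Section II reviews earlier work and Section III gives the model. Sections IV and V describe and analyse AMLS. Section VI treats a single late job, and Section VII concludes.

## II. Related Works

### A. Offloading and ML Inference Jobs

Inference offloading has been studied under latency constraints [2] and energy constraints [3]. We use the batch model of [1]. That paper also improves its loss bound to $\Delta$ when every job fits on the ES by itself, and solves the case of identical jobs in pseudo-polynomial time.

### B. Job Scheduling

The strongest comparisons come from scheduling unrelated machines with costs. The methods of [4] and [5] extend directly to several models per machine and give the following bounds.

| Method | Makespan | Accuracy | Operations |
|---|---|---|---|
| AMR$^2$ [1] | $2T$ | $A^*-2\Delta$ | $O(n^3(m+1)^3)$ |
| Shmoys and Tardos [4] | $T+p_{\max}$ | $A^*$ | an LP and a matching |
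| Angel, Bampis and Kononov [5] | $(1+\varepsilon)T$ | $A^*$ | $O(n^3m/\varepsilon^2)$ |
| [5], with precision $\varepsilon/n$ | $T+\varepsilon p_{\max}$ | $A^*$ | $O(n^5m/\varepsilon^2)$ |
| **AMLS (randomized)** | $T+\varepsilon p_{\max}$ | $A^*$ | $O(nm\,\varepsilon^{-C})$ |

Jansen and Porkolab [6] obtain linear time with relative errors in both makespan and cost. Bringmann, Kulik and Węgrzycki [7] obtain near-linear time for vector knapsack with relative slack in the capacities. Converting relative error to $\varepsilon p_{\max}$ can require precision $\varepsilon/n$, which makes these bounds superlinear.

Brinkop et al. [8] study additive constraint violation at optimal cost for integer programs, including $n$-fold programs. Their runtimes are a function of the parameters times a polynomial in the input size. Proximity methods [9], [10] solve instances with small integer coefficients exactly, but rounding our data produces coefficients of order $n/\varepsilon$. We know of no published linear or near-linear algorithm with the guarantee of Theorem 2.

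Several of our tools are borrowed. The counting argument with the Steinitz lemma follows Eisenbrand and Weismantel [9]. Lemma 2 is a subset-sum analogue of Kronecker's approximation theorem, and its Fourier step is in the style of Halász [11]. Lemma 3 uses linear-algebraic dependent rounding as in [12]. Choosing one criterion to keep exact, as in Section VI, is an established idea [7], [13].

## III. System Model

### A. ML Models and Accuracy

Models $1,\dots,m$ are on the ED and model $m+1$ is on the ES. Their accuracies satisfy $0\le a_1\le\dots\le a_{m+1}\le1$, so $\Delta=a_{m+1}-a_1$.

### B. Processing and Communication Times

Job $j$ takes time $p_{ij}>0$ on model $i$. For $i=m+1$, this includes communication. Each machine handles its jobs consecutively. A job is *late* if it finishes after $T$. We discard pairs with $p_{ij}>T$ and let $p_{\max}$ be the largest remaining time.

### C. Optimization Problem

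Problem $\mathcal P$ maximizes $A=\sum_{i,j}a_ix_{ij}$ over $x_{ij}\in\{0,1\}$, subject to
$$\sum_{i\le m}\sum_jp_{ij}x_{ij}\le T,\qquad \sum_jp_{(m+1)j}x_{(m+1)j}\le T,\qquad \sum_ix_{ij}=1\quad\forall j.$$

We solve a more general problem $\mathcal Q$, with a fixed number $d$ of resources. Each job has its own set of *options*, and there are $N$ options in total. Option $o$ has load $v(o)\in[0,1]^d$ and cost $c(o)\in\mathbb R$. A *selection* $x$ picks one option $x_j$ for each job $j$.

For a function $q$ on options and a job set $I$, write $q_I(x)=\sum_{j\in I}q(x_j)$. We omit $I$ when it contains all jobs. This notation extends linearly to fractional selections. Problem $\mathcal Q$ minimizes $c(x)$ subject to $v(x)\le b$, for a given $b\ge0$.

Throughout, $\|\cdot\|$ is the maximum norm or its induced operator norm, and $\langle s\rangle$ is the distance from $s$ to the nearest integer. Hidden constants depend only on the dimension. Arithmetic, comparisons, taking integer parts and flipping a biased coin each count as one operation.

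## IV. Accuracy Maximization using LP-Relaxations and Lattice Search (AMLS)

### A. LP-Relaxation and Subset Sums

We use two published results. The first is that an LP over fractional selections, with a fixed number of additional linear constraints, is solvable in $O(N)$ operations [14]. The second is the Steinitz lemma [15], applied after subtracting the mean vector.

**Lemma 1.** *Any $k$ vectors in $\mathbb R^D$ of norm at most $W$ and with sum $s$ can be ordered so that, for every $i$, the first $i$ sum to within $2DW$ of $(i/k)s$.*

Our structural result says that subset sums reach a target unless the vectors are nearly integral in some direction. The bound on their *total* deviation does not depend on how many vectors there are.

**Lemma 2.** *Fix $D$. For $\eta\in(0,1/2]$ there is $H_0=\eta^{-O(1)}$ with the following property. Let $k\ge1$, and let $u_1,\dots,u_k$, their sum, and $t$ be vectors in $\mathbb R^D$ of norm at most $1$. Then at least one of the following holds.*

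*(a) A proper, possibly empty, subset $U\subsetneq\{1,\dots,k\}$ satisfies $\|\sum_{j\in U}u_j-t\|\le\eta$.*

*(b) Some $\varphi\in\mathbb R^D$ satisfies $\|\varphi\|\le H_0$, $|\varphi\cdot t|\ge1/8$ and $\sum_j\langle\varphi\cdot u_j\rangle\le H_0$.*

*Proof.* The parameters in this proof are local to it. Let $L=\lceil C_0/\eta\rceil$ for a large constant $C_0$, and put $B=L/\eta$ and $\Lambda=11D+17$. Define
$$\Gamma=\{\theta:\|\theta\|\le B,\ |\theta\cdot t|\ge1/4\}.$$
If $\Gamma$ is empty, then $\|t\|\le\eta$ and the empty set proves (a). Otherwise, choose $\Theta\subseteq\Gamma$ of size $O(B^D)$ such that every point of $\Gamma$ is within $\ell_1$-distance $1/(8\Lambda)$ of $\Theta$. Put
$$s=L|\Theta|,\qquad D'=D+(D+1)|\Theta|,$$
$$M=(s+1)\lceil(8D'+4)s/\eta\rceil^D,\qquad G=2M(5D'+D+2).$$
These numbers, and $H_0=\max\{B+1,3G+1\}$, are $\eta^{-O(1)}$. For $\theta\in\Theta$, let $r_j^\theta\in[-1/2,1/2]$ be $\theta\cdot u_j$ minus a nearest integer.

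**Case 1:** Some $\theta\in\Theta$ satisfies
$$\Big|\sum_j\lambda_jr_j^\theta\Big|\le G+\frac18\Big\|\sum_j\lambda_ju_j\Big\|\qquad\text{for all }\lambda\in[0,1]^k.\tag{1}$$
Then
$$\max_{\lambda\in[0,1]^k}\ \min_{\|\psi\|_1\le1/8}\ \sum_j\lambda_j(r_j^\theta-\psi\cdot u_j)\le G.$$
By the minimax theorem, there is $\psi$ with $\|\psi\|_1\le1/8$ for which the positive parts of $r_j^\theta-\psi\cdot u_j$ sum to at most $G$. Taking $\lambda=\mathbf 1$ in (1) shows that their signed sum is at least $-G-1/4$. Their absolute values therefore sum to at most $3G+1$. Hence $\varphi=\theta-\psi$ proves (b).

**Case 2:** For each $\theta\in\Theta$, some $\lambda^\theta$ violates (1). In particular, $k>2G$.

*Disjoint intervals with small sums.* Apply Lemma 1 to the $D'$-dimensional vectors
$$\big(u_j,\ (\lambda_j^\theta u_j,\ \lambda_j^\theta r_j^\theta)_{\theta\in\Theta}\big).$$
In the resulting order, an interval containing a fraction $\gamma$ of the indices sums to within $4D'$ of $\gamma$ times the total. Every prefix sum of the $u_j$ has norm at most $2D'+1$.

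Consider the prefixes of lengths $\lfloor ik/M\rfloor$, for $0\le i\le M$. By the choice of $M$, at least $s+2$ of their $u$-sums lie in one cube of side $\eta/(2s)$. This gives $s+1$ disjoint nonempty intervals. Each has $\gamma\ge1/(2M)$ and a $u$-sum of norm at most $\eta/(2s)$. Leave one interval unused, and give $L$ intervals to each $\theta\in\Theta$.

*A subset of each interval.* An interval $Z$ given to $\theta$ satisfies
$$\Big|\sum_{j\in Z}\lambda_j^\theta r_j^\theta\Big|-\frac18\Big\|\sum_{j\in Z}\lambda_j^\theta u_j\Big\|\ge\gamma G-5D'\ge D+2.$$
Scale its weights down until the first absolute value equals $D+2$. The weighted $u$-sum then has norm at most $8(D+2)$.

Among weights in $[0,1]^Z$ with these same $D+1$ sums, take a vertex. It has at most $D+1$ fractional entries. Its entries equal to one define a set whose $r^\theta$-sum has absolute value at least $1$ and whose $u$-sum has norm at most $9D+17$.

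By Lemma 1, this set has an order in which all prefix $u$-sums have norm at most $\Lambda$. Let $X$ be the first prefix whose $r^\theta$-sum has absolute value at least $1/4$. That absolute value is at most $3/4$. Thus $w=\sum_{j\in X}u_j$ satisfies
$$\|w\|\le\Lambda,\qquad\langle\theta\cdot w\rangle\ge1/4.$$
Index the resulting triples as $(Z_i,X_i,w_i)$, for $1\le i\le s$. By the choice of $\Theta$, every $\theta\in\Gamma$ has $\langle\theta\cdot w_i\rangle\ge1/8$ for at least $L$ indices $i$.

*Reaching the target.* Let $Y=\sum_i\zeta_iw_i$, where the $\zeta_i$ independently equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Put $\sigma=\eta/\sqrt L$, and let $\theta$ have Gaussian density $\sigma^De^{-\pi\sigma^2\|\theta\|_2^2}$. The Fourier transform of this density gives
$$\mathbb E_Y\,e^{-\pi\|Y-t\|_2^2/\sigma^2}=\mathbb E_\theta\Big[\cos(2\pi\theta\cdot t)\prod_i\cos^2(\pi\theta\cdot w_i)\Big].\tag{2}$$
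We bound the expression in brackets on four regions.

- It is nonnegative when $|\theta\cdot t|<1/4$.
- Its absolute value on $\Gamma$ is at most $\cos^{2L}(\pi/8)$.
- It is at least $-1$ on $\|\theta\|>B$, a region of probability at most $2De^{-\pi L}$.
- It is at least $1/4$ on $\|\theta\|_1\le1/(8s\Lambda)$, a region of probability $\Omega((\sigma/s)^D)\ge L^{-O(1)}$.

Hence (2) is at least $L^{-O(1)}-e^{-\Omega(L)}$, which exceeds $e^{-\pi L/4}$ when $C_0$ is large. Some outcome therefore has $\|Y-t\|\le\eta/2$.

For this outcome, take $X_i$ if $\zeta_i=1$, take $Z_i\setminus X_i$ if $\zeta_i=-1$, and take nothing if $\zeta_i=0$. The union sums to within $\eta/2$ of $Y$ and avoids the unused interval. This proves (a). ∎

### B. Rounding and Local Search

The next lemma controls the rounding error even after an unknown set of $K$ jobs is removed.

**Lemma 3.** *Fix $D$. Given vectors $u(o)\in\mathbb R^D$, an integer $K\ge1$ and a fractional selection $h$, one can draw a selection $g$ with marginals $h$ in $O(N+K)$ operations so that the following holds. Let $q$ be a linear function of $u$ plus a job-dependent constant. Suppose its values on the support of $h$ differ by at most $\omega$ within each job. Then, for every fixed set $I$ omitting at most $K$ jobs,*
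$$\mathbb E\big(q_I(g)-q_I(h)\big)^2=O(K\omega^2).$$

*Proof.* Place the jobs independently and uniformly into $K$ groups. Round the groups independently as follows.

While a group has $D+1$ fractional jobs, take two positive variables from each of $D+1$ such jobs. The corresponding differences of $u$-vectors are linearly dependent. Move along this dependence until a variable becomes zero, choosing between the two directions so that the expected move is zero. Each step takes constant time, preserves the group's $u$-sum and removes a variable. Finally, round the at most $D$ remaining fractional jobs independently.

Let $S$ be the complement of $I$. Given the grouping, the contributions of the groups to $q_I(g)-q_I(h)$ are independent and have mean zero. Group $Z$ contributes at most $\omega(D+|S\cap Z|)$ in absolute value. Since $\mathbb E|S\cap Z|^2\le2$, the second moment is at most $K\omega^2(2D^2+4)$. ∎

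From now on, let $\delta=\varepsilon/(2d+3)$.

**Lemma 4.** *Given a selection $g$ and an integer $H\ge1$, a search using $N(H/\delta)^{O(1)}$ operations returns either nothing or a selection of load at most $b+\varepsilon\mathbf 1$. If some $y$ differs from $g$ in at most $H$ jobs and has $v(y)\le b+(\varepsilon-\delta)\mathbf 1$, it returns one of cost at most $c(y)$.*

*Proof.* Round each coordinate of each $v(o)-v(g_j)$ up to a multiple of $\delta/H$. Process the jobs in turn. For each number of changes up to $H$ and each rounded total change, store the least cost. There are $(H/\delta)^{O(1)}$ states per job. Return the cheapest final state whose rounded load is at most $b+\varepsilon\mathbf 1$. Rounding overestimates each load by at most $\delta$, which proves both claims. ∎

### C. AMLS Description

**Preprocessing.** Replace each $b_i$ by $\min\{b_i,n\}$. For each resource $i$, add $n$ filler jobs with two zero-cost options, whose loads are zero and the $i$th unit vector. A feasible instance now has an optimal selection $x^*$ with
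$$b-\mathbf 1\le v(x^*)\le b.\tag{3}$$
The number of options remains $O(N)$. Removing the fillers from an output can only lower its load.

**Charts.** A *chart* of rank $r$ and bound $W$ consists of a matrix $\Phi\in\mathbb R^{r\times d}$, integer labels $z(o)\in\mathbb Z^r$ and residuals $e(o)\in\mathbb R^r$. We require $\|\Phi\|,\|z(o)\|,\|e(o)\|\le W$, and
$$\Phi v(o)-z(o)-e(o)\ \text{ is the same for all options of a job.}\tag{4}$$
For a small number $\xi$ fixed below, define
$$\kappa(o)=\max\{0,\|e(o)\|-\xi W\},\qquad f=(v,\kappa),\qquad u=(z,v,\kappa).$$
Thus $u(o)$ has dimension $D=r+d+1$ and norm at most $W$.

A selection $x$ *fits* the chart if $\|z(x)\|\le W$, $\kappa(x)\le W$, and $\Phi$ has a right inverse $\Phi^+$ of norm at most $W$. Every selection fits the empty chart of rank zero.

**Parameters.** Let $C_1,C_2,C_3,C_4$ be integers depending only on $d$, each sufficiently large in terms of the preceding ones. Charts of rank $r$ have bound $W_r$, where
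$$W_0=\lceil1/\delta\rceil,\qquad W_{r+1}=W_r^{C_3},\qquad \xi=W_d^{-C_4}.$$
At a chart with bound $W$, put
$$\tau=W^{-C_1},\quad K=W/\tau,\quad R=4KW,\quad \sigma=\frac{\tau^2}{8R},\quad Q=\frac{(D+1)R}{\tau},\quad H=W^{C_2}.$$
None of these depends on $\xi$. We choose $C_4$ so that $\xi W\le\tau$ and $DH\xi\le1/16$ at every rank.

An option is *allowed* if $\kappa(o)\le\tau$, in which case $\|e(o)\|\le2\tau$. If a job has no such option, we allow one arbitrary option for it.

**Children.** A selection $g$ and a vector $\hat\varphi=(\alpha,\beta,\chi)\in\mathbb R^r\times\mathbb R^d\times\mathbb R$ with $\|\hat\varphi\|\le H$ define a child chart. Append the row $\pi=\Phi^{\mathsf T}\alpha+\beta$ to $\Phi$. For each option $o$ of job $j$, append the coordinates
$$z'(o)=\text{an integer nearest to }\hat\varphi\cdot(u(o)-u(g_j)),$$
$$e'(o)=\pi\cdot(v(o)-v(g_j))-z'(o).$$
Property (4) is preserved, and the child has bound $W^{C_3}$ for large $C_3$.

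**Algorithm 1: AMLS.** Starting with the empty chart, process each chart as follows.

1. Enumerate $\hat z\in\mathbb Z^r$ and $\hat f\in(b,0)+\sigma\mathbb Z^{d+1}$ with $\|\hat z\|\le R$ and $\|\hat f-(b,0)\|\le R$. For each pair, solve
$$\min\{c(h):z(h)=\hat z,\ \|f(h)-\hat f\|\le\sigma\}$$
over fractional selections of allowed options. Keep one optimum of each feasible LP and call it an *anchor*.
2. Form all convex combinations of at most $D+1$ anchors whose weights are multiples of $1/Q$. Call these *mixtures*.
3. Round each mixture to a selection $g$ by Lemma 3.
4. For each $g$, run the search of Lemma 4 over all options, including those not allowed.
5. If $r<d$, process the child of each $g$ and each $\hat\varphi\in\xi\mathbb Z^D$ with $\|\hat\varphi\|\le H$.

Perform $2^{d+1}$ independent runs and return the cheapest selection found in step 4, if any.

*Computational complexity.* The recursion has depth $d$. Every parameter and its reciprocal is at most $(2/\varepsilon)^{O(1)}$, and every enumeration has fixed dimension. Hence there are $(2/\varepsilon)^{O(1)}$ charts, LPs and mixtures. The total number of operations is $N(2/\varepsilon)^{O(1)}$.

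## V. Analysis of AMLS

Fix a chart and a selection $x$ that fits it, with $\|v(x)-b\|\le2$. Let $S=\{j:\kappa(x_j)>\tau\}$, and let $I$ contain the other jobs. Then $|S|\le K$, and $x$ uses allowed options on $I$.

For the analysis only, consider the following LP over the allowed options of the jobs in $I$:
$$\min\{c_I(h):z_I(h)=z_I(x),\ \|f_I(h)-f_I(x)\|\le\delta\}.$$
Let $\bar x$ be an optimum, with dual multipliers $\nu$ for $z$ and $\mu$ for $f$. For an allowed option $o$ of any job, let $\rho(o)\ge0$ be $c(o)+\nu\cdot z(o)+\mu\cdot f(o)$ minus the minimum of this expression over that job's allowed options. Complementary slackness gives
$$\rho_I(\bar x)=0,\qquad \mu\cdot(f_I(\bar x)-f_I(x))=\delta\|\mu\|_1.\tag{5}$$
Choose $M>\|\mu\|_1$ so that $M-\|\mu\|_1$ is smaller than every positive difference between the costs of two integral selections.

The algorithm does not know $S$. Nevertheless, one of its mixtures imitates $\bar x$ on $I$.

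**Lemma 5.** *Some mixture $\bar h$ satisfies $\rho_I(\bar h)\le\tau M$ and $\|u_I(\bar h)-u_I(\bar x)\|\le2\tau$.*

*Proof.* Fix $\psi\in\mathbb R^D$ with $\|\psi\|_1=1$. Put $\gamma=\tau/(2R)$ and $\ell(o)=\rho(o)+\gamma M\psi\cdot u(o)$. Extend $\bar x$ to a fractional selection $\tilde x$ by giving each job of $S$ an allowed option that minimizes $\ell$.

The vector $z(\tilde x)$ is integral, and $\|u(\tilde x)-u(x)\|\le\delta+2KW$. Since $\|u(x)-(0,b,0)\|\le W$, the selection $\tilde x$ is feasible for an LP in step 1. The anchor $h$ of that LP satisfies
$$c(h)\le c(\tilde x),\qquad z(h)=z(\tilde x),\qquad\|f(h)-f(\tilde x)\|\le2\sigma.$$
Therefore $\ell(h)-\ell(\tilde x)\le4\sigma M=\gamma\tau M$. By construction, $\ell_S(h)\ge\ell_S(\tilde x)$. Subtracting gives
$$\rho_I(h)+\gamma M\,\psi\cdot(u_I(h)-u_I(\bar x))\le\gamma\tau M.\tag{6}$$
Also, $\|u_I(h)-u_I(\bar x)\|\le2\sigma+2KW\le R$. Thus (6) implies
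$$\rho_I(h)\le\gamma(\tau+R)M\le\tau M,\qquad\psi\cdot(u_I(h)-u_I(\bar x))\le\tau.$$

Consider all anchors with $\rho_I(h)\le\tau M$ and $\|u_I(h)-u_I(\bar x)\|\le R$. Since $\psi$ was arbitrary, the separation theorem shows that the convex hull of their $u_I$-vectors comes within $\tau$ of $u_I(\bar x)$. By Carathéodory's theorem, $D+1$ of them suffice. Round their weights up or down to multiples of $1/Q$, preserving the sum. This adds error at most $(D+1)R/Q=\tau$. ∎

**Lemma 6.** *With probability at least $1/2$, there are a selection $g$ produced in step 3 and a selection $y$ such that*
$$c(y)\le c(x),\qquad\|v(y)-v(x)\|\le3\delta/2,$$
*and either $y$ differs from $g$ in at most $H$ jobs, or $r<d$ and $y$ fits a child processed in step 5.*

*Proof.* Let $g$ be the rounding of $\bar h$. Apply Lemma 3 to the coordinates of $u$ with $\omega=2W$, to $\kappa$ with $\omega=\tau$, and to the coordinates of $e$ with $\omega=4\tau$. The last application is valid by (4), which also gives $\|e_I(\bar h)-e_I(\bar x)\|=O(W\tau)$.

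By Lemma 5 and the Markov and Chebyshev inequalities, the following hold together with probability at least $1/2$:
$$\rho_I(g)\le4\tau M,\qquad\|u_I(g)-u_I(\bar x)\|=O(W\sqrt K),$$
$$\|(e,\kappa)_I(g)-(e,\kappa)_I(\bar x)\|=O(W\tau\sqrt K).\tag{7}$$
Assume these bounds from now on.

*Step 1: Choosing $y$.* For $F\subseteq I$, let $y^F$ agree with $x$ on $S\cup F$ and with $g$ elsewhere. Call $F$ *good* if
$$z_I(y^F)=z_I(x),\qquad\|f_I(y^F)-f_I(\bar x)\|\le\delta/2.$$
For a good set, (5) and $4\tau\le\delta/2$ give
$$\begin{aligned}c(y^F)-c(x)&=\rho_I(y^F)-\rho_I(x)-\mu\cdot(f_I(y^F)-f_I(x))\\&\le\rho_I(g)-\tfrac\delta2\|\mu\|_1\le\tfrac\delta2(M-\|\mu\|_1).\end{aligned}$$
By the choice of $M$, this forces $c(y^F)\le c(x)$.

Let $F$ be an inclusion-minimal good set, or let $F=I$ if no set is good. Put $y=y^F$. In both cases,
$$c(y)\le c(x),\qquad z(y)=z(x),\qquad\|f(y)-f(x)\|\le3\delta/2.$$

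*Step 2: Correcting the integer labels.* Let $s=z_I(x)-z_I(g)$, so $\|s\|=O(W\sqrt K)$. Choose a minimal $F_0\subseteq F$ whose changes $z(x_j)-z(g_j)$ sum to $s$, and order these changes by Lemma 1.

Their prefix sums are distinct, since otherwise a nonempty zero-sum interval could be removed. They are integer points within distance $4rW$ of the segment from $0$ to $s$. Hence
$$|F_0|\le(\|s\|+1)(8rW+3)^r=O(W^{d+1}\sqrt K).$$
Put $y^0=y^{F_0}$. Each change in $F_0$ alters $(e,\kappa)$ by at most $4\tau$. Together with (7), this gives
$$\|(e,\kappa)_I(y^0)-(e,\kappa)_I(\bar x)\|=O(W^{d+3/2}\sqrt\tau)\le\frac{\delta}{4W}.\tag{8}$$
The last inequality holds for large $C_1$, because $W\ge1/\delta\ge5$.

Take $C_2$ large enough that $K+|F_0|\le H$. If $F=F_0$, then $y$ differs from $g$ in at most $H$ jobs and we are done. Assume that $F\ne F_0$.

*Step 3: Finding a new direction.* Put $t_0=v_I(\bar x)-v_I(y^0)$. Since $z_I(\bar x)=z_I(y^0)$, equations (4) and (8) give $\|\Phi t_0\|\le\delta/(4W)$. Therefore $t=t_0-\Phi^+\Phi t_0$ satisfies
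$$\Phi t=0,\qquad\|t-t_0\|\le\delta/4.$$

Write $u_j=u(y_j)-u(g_j)$ for every job. The vectors $u_j$, their sum over $F\setminus F_0$, their sum over all jobs, and $t$ all have norm at most some $P=W^{O(1)}$, whose exponent depends only on $d$ and $C_1$. This follows from (7), Step 1 and the bounds on $|S|$ and $|F_0|$.

Apply Lemma 2 to $(u_j/P)_{j\in F\setminus F_0}$, with target $(0,t,0)/P$ and $\eta=\delta/(4P)$.

In outcome (a), a proper subset $U$ of $F\setminus F_0$ sums to within $\delta/4$ of $(0,t,0)$. Its $z$-sum is integral and hence zero. By (8) and the choice of $t$, the set $F_0\cup U$ is good. This contradicts the choice of $F$.

Outcome (b) therefore holds. After rescaling, and for large $C_2$, we have $P\le H$ and a vector $\varphi$ with
$$\|\varphi\|\le H,\qquad|\varphi\cdot(0,t,0)|\ge1/8,\qquad\sum_j\langle\varphi\cdot u_j\rangle\le2H.\tag{9}$$
The last sum runs over all jobs: the jobs in $S\cup F_0$ contribute at most $H$, and $u_j=0$ outside $S\cup F$. In particular, $t\ne0$. Since $\Phi$ has a right inverse and $\Phi t=0$, we have $r<d$.

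*Step 4: Fitting the child.* Round $\varphi$ toward zero to $\hat\varphi=(\alpha,\beta,\chi)\in\xi\mathbb Z^D$. We verify the three fitting conditions for $y$ in the child of $g$ and $\hat\varphi$.

First, $|\pi\cdot t|=|\beta\cdot t|\ge1/8-DH\xi\ge1/16$. The map
$$(w,w')\mapsto\Phi^+w+\frac{w'-\pi\cdot\Phi^+w}{\pi\cdot t}\,t$$
is a right inverse of the new matrix, with norm $O(H^2W^2)$.

Second, put $\lambda_j=\langle\varphi\cdot u_j\rangle$. We have $|(\hat\varphi-\varphi)\cdot u_j|\le DH\xi\le1/16$. If $\lambda_j<1/4$, then $z'(y_j)$ is the integer nearest to $\varphi\cdot u_j$. Otherwise, $|z'(y_j)-\varphi\cdot u_j|\le3/4\le3\lambda_j$. By (9),
$$|z'(y)|\le\Big|\varphi\cdot\sum_ju_j\Big|+3\sum_j\lambda_j=O(H^2).$$
The old label sums are unchanged, since $z(y)=z(x)$.

Third, (4) gives
$$e'(y_j)=\big(\hat\varphi\cdot u_j-z'(y_j)\big)+\alpha\cdot(e(y_j)-e(g_j))-\chi(\kappa(y_j)-\kappa(g_j)).$$
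The first term has absolute value at most $\lambda_j+2DW\xi$. Using $\|e(o)\|\le\kappa(o)+\xi W$, we obtain
$$\max\{\|e(y_j)\|,|e'(y_j)|\}\le\lambda_j+2DH(\kappa(y_j)+\kappa(g_j))+4DHW\xi.$$
Choose $C_3$ so that $W^{C_3}\ge4DHW$. The threshold in the child's definition of $\kappa$ then absorbs the last term. Since $\kappa(y)\le W+1$ and $\kappa(g)\le\kappa(y)+P$, the child's $\kappa$-sum for $y$ is $O(H^2)$.

All three bounds are at most $W^{C_3}$ for large $C_3$. Thus $y$ fits the child. ∎

**Theorem 1.** *For every fixed $d$ there is a constant $C_d$ with the following property. Given a feasible instance of $\mathcal Q$ and $\varepsilon\in(0,1]$, AMLS uses $O(N\varepsilon^{-C_d})$ operations. Every selection it returns has load at most $b+\varepsilon\mathbf 1$. With probability at least $1/2$, it returns one whose cost is at most the optimum of $\mathcal Q$.*

*Proof.* The operation count was shown in Section IV-C, and the load bound follows from Lemma 4.

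Start with $x^*$ from (3) and the empty chart. Apply Lemma 6 repeatedly, moving to $y$ and the child whenever the second alternative occurs. The rank increases each time, so there are at most $d+1$ applications. The cost never increases, and the load changes in total by at most
$$\tfrac32(d+1)\delta\le\varepsilon-\delta<1.$$
Hence $\|v(x)-b\|\le2$ holds throughout. At the last application, Lemma 4 finds a selection of cost at most $c(x^*)$.

Each chart uses fresh randomness, so one run succeeds with probability at least $2^{-(d+1)}$. Some run succeeds with probability at least $1/2$. ∎

We now obtain the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a feasible instance of $\mathcal P$ and $\varepsilon\in(0,1]$, AMLS uses $O(nm\,\varepsilon^{-C})$ operations and, with probability at least $1/2$, returns a schedule with*
$$A\ge A^*\qquad\text{and}\qquad\text{makespan}\le T+\varepsilon p_{\max}.$$

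*Proof.* Apply Theorem 1 with $d=2$ and $b=(T,T)/p_{\max}$. Assigning job $j$ to model $i$ costs $-a_i$. Its load is $p_{ij}/p_{\max}$ on the corresponding machine and zero on the other. ∎

***Remark:*** The same reduction allows job-dependent accuracies, machine-dependent deadlines and any fixed number of servers, each with several models. If $T$ is a hard deadline, run AMLS with deadline $T-\varepsilon p_{\max}$. Provided that this instance is feasible, a successful run meets $T$ and attains at least that instance's optimal accuracy.

## VI. A Single Late Job

### A. The Algorithm

Theorem 1 keeps one criterion exact. We now spend that exactness on a machine. Call one machine *protected* and the other *flexible*.

**Theorem 3.** *Let $\mathcal P$ be feasible, $n\ge2$ and $\varepsilon\in(0,1]$, and choose either machine as protected. There is an algorithm using $O(nm\,\varepsilon^{-C}\log^3n)$ operations, for an absolute constant $C$, that with probability at least $1/2$ returns an ordered schedule such that:*

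1. *the protected machine finishes by $T$;*
2. *at most one job is late, and it finishes by $T+\varepsilon p_{\max}$;*
3. *$A\ge A^*-\varepsilon\Delta$.*

*If all accuracies are multiples of $1/q$ for an integer $q\ge1$, then taking $\varepsilon<1/q$ gives $A\ge A^*$.*

*Proof.* Let $k_0=\lceil\log_2n\rceil$. For each $k=0,\dots,k_0$, put $P=p_{\max}/2^k$ and delete the options that take more than $P$ on the flexible machine. Skip $k$ if a job loses all its options. Let an option's cost be its time on the protected machine, and define three resources.

- The first is time on the flexible machine divided by $P$, with budget $T/P$.
- The second is $(a_{m+1}-a_i)/\Delta$, with a trial budget $B$. It is zero if $\Delta=0$.
- The third is zero for options taking more than $P/2$ on the flexible machine, and one for all other options. Its budget is $n-1$ if $k<k_0$, and $n$ if $k=k_0$.

Apply Theorem 1 with precision $\varepsilon/2$. Call a trial *successful* if it returns a selection of cost at most $T$.

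Every successful trial satisfies property 1 and has flexible load at most $T+\varepsilon P/2$. If $k<k_0$, the integrality of the third resource forces a job longer than $P/2$ onto the flexible machine. Running that job last gives property 2. If $k=k_0$, the flexible load is at most $nP\le T$, so no job is late.

For each $k$, bisect over the multiples $B$ of $\varepsilon/2$ in $[0,n+\varepsilon/2]$. Return the most accurate schedule among all successful trials. Repeat each trial $O(\log\log(4n/\varepsilon))$ times, so that with probability at least $1/2$ all feasible trials attain the cost guarantee of Theorem 1.

For some $k$, an optimal schedule survives the deletion and meets the first and third budgets. Let $B^*$ be its use of the second resource. For this $k$, every trial with $B\ge B^*$ succeeds. Bisection therefore finds a success with $B\le B^*+\varepsilon/2$. That schedule uses at most $B^*+\varepsilon$ of the second resource, which proves property 3.

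There are $O(\log n\,\log(2n/\varepsilon))$ trials, giving the operation count. Finally, if the accuracies are multiples of $1/q$, a loss smaller than $1/q$ cannot be positive. ∎

The last case includes accuracies measured on a common test set of $q$ samples. The runtime is then polynomial in $q$.

### B. Limits of the Guarantees

The second reduction below adapts the two-inequality encoding of Subset Sum used by Kulik and Shachnai [16].

**Theorem 4.** *Consider feasible instances of $\mathcal P$ with rational data, and randomized algorithms that succeed with probability at least $1/2$. Unless NP = RP:*

*(a) no algorithm achieves makespan $T+\varepsilon p_{\max}$ in time polynomial in the input length and $\log(1/\varepsilon)$, even for $m=1$;*

*(b) no algorithm polynomial in the input length and $1/\varepsilon$ achieves accuracy at least $A^*$ and makespan at most $(1+\varepsilon)T$ while finishing at least one machine by $T$.*

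*Proof.* In both reductions, we stop the algorithm at its time bound and check its output.

(a) Take a Partition instance with positive integers summing to $2T$, where $T$ is an integer. Use each integer as a job's time on both machines. With $\varepsilon=1/(2T)$, the required schedule has makespan at most $T$ and solves the instance.

(b) Take integers $w_1\ge\dots\ge w_n>0$, a cardinality $k<n$ and a positive target $U\le kw_1$. Deciding whether $k$ of the numbers sum to $U$ is NP-complete. Put
$$B=2kw_1,\qquad T_1=\sum_j(B-w_j)-(kB-U),\qquad T_2=kB+U.$$
If $T_1\le0$, the answer is no. Otherwise, let $T=T_1T_2$ and $m=n$. Set $a_j=(B-w_j)/(2B)$ and $a_{m+1}=1$. Job $j$ takes time $(B-w_j)T_2$ on model $j$, time $(B+w_j)T_1$ on the ES, and time $3T$ on every other model.

Let $X$ be the set of offloaded jobs, and write $w(X)=\sum_{j\in X}w_j$. The ED and the ES finish by $T$, respectively, exactly when
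$$|X|B-w(X)\ge kB-U,\qquad |X|B+w(X)\le kB+U.\tag{10}$$
The total accuracy is a constant plus $(|X|B+w(X))/(2B)$.

In a yes-instance, the required subset gives a feasible schedule. For $\varepsilon=1/(2k+2)$, an output meeting the stated guarantees must therefore satisfy
$$kB+U\le|X|B+w(X)\le(1+\varepsilon)(kB+U)<(k+1)B.$$
Thus $|X|\le k$ and $w(X)\le B/2$. The leftmost inequality then forces $|X|=k$ and $w(X)\ge U$. Either inequality in (10) gives $w(X)\le U$, so the output solves the instance. ∎

## VII. Conclusion

For feasible instances and every fixed $\varepsilon>0$, AMLS attains the optimal total accuracy with an overrun of at most $\varepsilon p_{\max}$ in randomized linear time. A near-linear variant confines the overrun to one job at an accuracy loss of at most $\varepsilon\Delta$. These results are theoretical, and we have not implemented the algorithms. Reducing the exponent of $1/\varepsilon$ and removing the randomization remain open.
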